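# Capacitated Forests, Clique Clusters, and the Size of Cutting Plane Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how closely inequalities of a given shape, or with coefficients of a given size, approximate the polytope of forests whose trees have at most $K$ vertices. Our measure is the worst-case integrality gap for maximizing nonnegative weights, which subtour and degree constraints alone hold to at most 2. We prove three results. (i) The gap still tends to 2 as $K$ grows if we add the multistars, ladybugs and clique clusters of Araque, Hall and Magnanti, every valid inequality of the same shape, and every valid inequality with integer coefficients of size $o(K)$. (ii) For sufficiently large $K$, a new class of *dandelion* inequalities, with coefficients at most $K$, reduces the gap to $2-\delta$ for an absolute constant $\delta>0$. The proof gives a randomized polynomial algorithm with this guarantee. (iii) For sufficiently large $K$ and all $W\ge K$, the valid inequalities with integer coefficients at most $W$ have gap $1+\Theta(\log K/\log W)$.

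## 1 Introduction

Capacitated spanning trees and capacitated routes share a simple structure. Once the root is removed, each is a forest whose components have at most $K$ vertices. Araque, Hall and Magnanti [1990] used this observation to develop facets for both problems through the *capacitated forest polytope* $F$. Their multistars, ladybugs and clique clusters all consist of cliques arranged around a nucleus, and all have integer coefficients at most $K$. They also described a general clique cluster that subsumes these classes, and proposed further generalization as a direction for research.

This paper asks how much such generalizations can achieve. Following Goemans [1995], we judge a class of inequalities by the worst-case ratio between its linear programming bound and the integer optimum. We maximize nonnegative weights over $F$. When all root edges cost the same, this is the problem of maximizing the saving of a capacitated tree over the star at the root.

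Later polyhedral research has added and strengthened inequalities [Hall 1996; Letchford, Eglese and Lysgaard 2002; Gouveia and Lopes 2005] and introduced extended formulations [Uchoa et al. 2008]. We know of no earlier worst-case lower bound for these classes on $F$. For general polytopes, Dey, Molinaro and Wang [2015] studied the related effect of limiting the number of nonzero coefficients.

On the algorithmic side, Liu et al. [2011] gave a 4-approximation for the maximum weight capacitated forest problem by splitting a forest of bounded degree into stars. Combined with a theorem of Singh and Lau [2015], that idea gives the factor 2. We regard this factor as known, and it is the best previous guarantee that we know for large $K$. Thiery, Traub and Widmer [2026] go below 2 for forests with bounded degrees, but their components can have any size.

Let $G(K,W)$ be the worst-case gap of *all* valid inequalities for $F$ with integer coefficients at most $W$. We show that, for absolute constants $K_0$ and $\delta>0$,

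$$
\begin{aligned}
G(K,W)&\ge 2-O\big((W/K)^{1/3}\big) &&\text{for } 1\le W\le K,\\
G(K,K)&\le 2-\delta &&\text{for } K\ge K_0,\\
G(K,W)&=1+\Theta(\log K/\log W) &&\text{for } W\ge K\ge K_0 .
\end{aligned}
$$

The first bound persists when we also add every valid general clique cluster inequality, with arbitrary real coefficients. So no generalization within that shape improves asymptotically on the subtour and degree constraints. The second bound shows that a different shape does improve on them, with coefficients no larger than those of a multistar. The third shows that coefficients of size $K^{\Theta(1/\varepsilon)}$ are necessary and sufficient for a gap of $1+\varepsilon$, when $\varepsilon$ is small and $K\ge K_0$.

Section 2 gives definitions, and Section 3 introduces the main example informally. Sections 4, 5 and 6 prove the three results in turn. We close with some open questions.

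## 2 Preliminary Results

### 2.1 Polytopes and Gaps

Let $(V,E)$ be the complete graph on $n$ vertices, and let $K\ge2$. We write $E(S)$ for the edges inside $S$ and $E(S,U)$ for the edges between $S$ and $U$. We set $X(B)=\sum_{e\in B}x_e$ and $X(p,S)=\sum_{v\in S}x_{pv}$.

A *$K$-forest* is a forest whose components have at most $K$ vertices. The polytope $F$ is the convex hull of the $K$-forests, and the path-partitioning polytope $PP$ is the convex hull of those with maximum degree at most 2. Both are monotone. We may therefore replace the negative coefficients of a valid inequality by zero, and we consider only nonnegative coefficients.

Let $\mathrm{OPT}(\mathbf w)$ be the maximum weight of a $K$-forest. The *gap* of a relaxation $Q\supseteq F$ in the nonnegative orthant is the supremum of $\mathbf w^T\mathbf x/\mathrm{OPT}(\mathbf w)$ over $\mathbf x\in Q$ and nonzero $\mathbf w\ge\mathbf 0$. Equivalently, it is the least $\alpha$ with $Q\subseteq\alpha F$.

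Let $F(W)$ be the set of $\mathbf x\ge\mathbf 0$ that satisfy every valid inequality for $F$ with coefficients in $\{0,\dots,W\}$ and arbitrary right-hand side. Then $G(K,W)$ is the supremum over $n$ of the gap of $F(W)$. We define $PP(W)$ and its gap in the same way.

A *cluster inequality* is a valid inequality for $F$ of the form

$$
\alpha_0X(E(N))+\sum_i\big[\alpha_iX(E(C_i))+\beta_iX(E(C_i,N))\big]\le a_0. \tag{2.1}
$$

Here the *nucleus* $N$ and the *petals* $C_i$ partition $V$. Petals may be single vertices, and the coefficients are arbitrary nonnegative reals. This class contains the packing constraints, the large and small multistars, the ladybugs and the simple clique clusters of Araque, Hall and Magnanti. It also contains every valid inequality of the general form in their Section 7.3.

### 2.2 The Factor 2

We use two published results.

- The nonnegative solutions of the subtour constraints $X(E(S))\le|S|-1$, $S\ne\emptyset$, are the convex combinations of forests [Edmonds 1971].
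- Suppose that a point of the spanning tree polytope has degree at most an integer $B_v$ at each vertex $v$ of some set. Then, for any weights, some spanning tree has at least the same weight and has degree at most $B_v+1$ at those vertices [Singh and Lau 2015].

**Lemma 2.1** *The subtour constraints and the degree constraints $X(v,V\setminus\{v\})\le K-1$ have gap at most 2. In particular, $G(K,W)\le2$.*

**Proof:** Write $\mathbf x$ as a convex combination of forests, and join every tree to a new vertex by an edge of weight zero. The theorem of Singh and Lau gives a forest on $V$ with degrees at most $K$ and weight at least $\mathbf w^T\mathbf x$. Root each tree at a leaf, so that no vertex has more than $K-1$ children. The edges at odd depth and the edges at even depth form two $K$-forests. ∎

## 3 Two-Level Trees and Dandelions: an Introduction

Consider a tree with a center $o$ adjacent to $q$ *stems*, each of which has $m$ leaves. Suppose that $m$ is much smaller than $K$ and that $qm$ is much larger than $K$. Give the edges at $o$ weight $m$ and the leaf edges weight 1. The tree weighs $2qm$. Since the component of $o$ can hold only a small fraction of the leaves, a $K$-forest collects little more than $qm$.

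The inequality that expresses this conflict is

$$
(m+1)\sum_{\text{stems }u}x_{ou}+\sum_{\text{leaf edges }e}x_e\le K-1+qm. \tag{3.1}
$$

It has two features. First, it distinguishes a stem from its own leaves. A cluster inequality cannot do this to any effect, because the vertices of a petal are interchangeable. Second, it has a large coefficient. If all coefficients are small, then deleting the edges at $o$ costs almost nothing.

Section 4 makes these two observations precise. Section 5 replaces $o$ by an arbitrary nucleus and lets the leaf sets overlap, which produces the dandelion inequalities.

## 4 Cluster Inequalities and Small Coefficients

**Proposition 4.1** *Let $k\ge7$ and $W\ge1$ be integers, let $K\ge80k^3W$, and let $r=\lfloor K/(36k^2W)\rfloor$. Let $Q$ consist of the points of $F(W)$ that satisfy all cluster inequalities. For some $n\le3kK$, there are weights $\mathbf w\ge\mathbf 0$, supported on a tree of depth two, with the following properties.*

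(i) *The maximum of $\mathbf w^T\mathbf x$ over $Q$ is at least $(2-7/k)\,\mathrm{OPT}(\mathbf w)$.*

(ii) *The same bound holds after $r$ rounds of the procedure of Sherali and Adams [1990] are applied to $Q$.*

(iii) *Suppose that a branch-and-cut tree branches on single variables, uses only cuts valid for $Q$, and proves an upper bound below $(2-7/k)\,\mathrm{OPT}(\mathbf w)$. Then it has at least $2^r$ leaves.*

**Proof:** Take the tree and weights of Section 3 with $m=8k^2W$ and $q=\lfloor K/(4kW)\rfloor$. Then $n=1+q(m+1)\le3kK$, and

$$
qm\ge kK,\qquad r(m+1)\le K/4,\qquad 1+2k(m+1)\le K/4,\qquad 2kq\le K/2. \tag{4.1}
$$

The *branch* of a stem $u$ consists of the edge $ou$ and the leaf edges at $u$. Let $J$ be a set of at most $r$ stems. Let $\mathbf x^J$ equal 1 on the branches of $J$, equal $1-2/k$ on the other branches, and equal 0 elsewhere.

We claim that $\mathbf x^J\in Q$. For each defining inequality $\mathbf a^T\mathbf x\le a_0$, we exhibit a $K$-forest that retains all the $\mathbf a$-weight of the branches of $J$ and loses at most a fraction $2/k$ of the remaining $\mathbf a$-weight of the tree.

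*(Small coefficients):* Suppose that the coefficients lie in $\{0,\dots,W\}$. If at most $K/2$ edges of the other branches have positive coefficients, take these edges and the branches of $J$. They number at most $3K/4$, so they form a $K$-forest. Otherwise, the other branches weigh at least $K/2$. Delete the edges $ou$ with $u\notin J$. This leaves a $K$-forest and loses at most $qW\le K/(4k)$, as required.

*(Cluster inequalities):* Consider (2.1), and keep the branches of $J$ intact. Among the other stems, form one group from those in $N$. If $o$ lies in a petal, form a second group from those in that petal.

Within a group, the edges to $o$ have equal coefficients, and we can move a leaf from one stem to another without changing its coefficient. Keep a group of size $g\le k$ intact. If $g>k$, detach $\lceil g/k\rceil\le2g/k$ of its stems from $o$, and move all the leaves of the group to these stems, at most $km<K$ to each. This loses at most a fraction $2/k$ of the group's weight.

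Each remaining stem $u$ lies in a petal $C_i$ that does not contain $o$. If $o\notin N$, then $ou$ has coefficient zero, and we delete it. If $o\in N$, then $ou$ has coefficient $\beta_i$. Discard the leaves of $u$ outside $N\cup C_i$, whose edges have coefficient zero, and consider three cases.

- If $u$ has at least $k$ leaves in $N$, delete $ou$. Each of those leaf edges also has coefficient $\beta_i$, so we lose at most a fraction $1/k$ of the branch.
- Otherwise, if $u$ has at least $k$ leaves in $C_i$, detach those leaves and form a star centered at one of them. We lose one of at least $k$ edges with coefficient $\alpha_i$.
- Otherwise, keep the remaining edges of the branch.

The component of $o$ now has at most $1+(r+2k)(m+1)+2kq$ vertices, which is at most $K$ by (4.1). Every other component is a star with at most $K$ vertices. This proves the claim.

*(Gap):* In a $K$-forest, a branch contributes at most $m$ plus the number of its leaves in the component of $o$. Hence $\mathrm{OPT}(\mathbf w)\le qm+K\le(1+1/k)qm$.

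Start from $\mathbf x^\emptyset$, and reset at most $r$ tree coordinates to 0 or 1. The resulting point is dominated by some $\mathbf x^J$, so it lies in $Q$. Its weight is at least

$$
(1-2/k)(2qm-rm)\ge(1-2/k)\Big(2-\frac1{4k}\Big)qm\ge(2-7/k)\,\mathrm{OPT}(\mathbf w).
$$

This proves (i).

For (ii), use the standard device of independent 0–1 variables with means $\mathbf x^\emptyset$. Each Sherali–Adams constraint says that the conditional mean, given the values of at most $r$ variables, satisfies an inequality of $Q$. We have just verified this condition.

For (iii), consider a node that fixes at most $r$ tree variables and fixes no other variable to 1. Such a node cannot be pruned. When the search branches on a variable outside the tree, follow the zero branch. When it branches on a tree variable, follow both branches. We reach $2^r$ nodes, none a descendant of another. ∎

Taking $k=\lfloor(K/80W)^{1/3}\rfloor$ gives the first bound of the introduction. With $W=1$, the cluster inequalities and all rank inequalities together have worst-case gap $2-O(K^{-1/3})$.

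The example also extends to the capacitated tree polytope with root 0. Extend $\mathbf x^\emptyset$ by setting $x_{0o}=1$ and $x_{0v}=2/k$ for $v\ne o$. Given a valid inequality with coefficients in $\{0,\dots,W\}$, subtract $a_{0v}$ from the coefficient of the edge joining $v$ to its parent. Our argument for small coefficients uses only subforests of the two-level tree, and so it applies to these reduced coefficients. The extended point therefore satisfies the inequality. In particular, the tree inequalities and the augmented clique clusters of Araque, Hall and Magnanti do not cut it off.

## 5 Dandelion Inequalities

### 5.1 Validity

A *dandelion* consists of a nucleus $N\subseteq V$ and a set $L_p\subseteq V\setminus(N\cup\{p\})$ for each $p\notin N$. The sets $L_p$ may overlap. Let $m_p=\min\{|L_p|,K-1\}$.

**Proposition 5.1** (*Dandelions*) *The inequality*

$$
KX(E(N))+\sum_{p\notin N}\big[(m_p+1)X(p,N)+X(p,L_p)-m_p\big]\le(K-1)|N| \tag{5.1}
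$$

*is valid for $F$, and its coefficients are at most $K$.*

When every $L_p$ is empty, (5.1) is the large multistar inequality. The degree constraints and (3.1) are also special cases.

**Proof:** An edge outside $N$ has coefficient at most 2, so the bound on the coefficients is clear.

Fix a $K$-forest. A vertex $p\notin N$ with no neighbor in $N$ contributes at most zero. A vertex with $j\ge1$ neighbors in $N$ contributes at most $K(j-1)+1+X(p,L_p)$.

Consider a component with $\nu\ge1$ vertices in $N$, with $\pi$ other vertices adjacent to $N$, and with $\tau$ further vertices. Its edges that meet $N$ form a forest on $\nu+\pi$ vertices, say with $\kappa\ge1$ components. The remaining edges number $\kappa-1+\tau$. At most $\kappa-1$ of them join two of the $\pi$ vertices and so are counted twice. Since $\nu+\pi+\tau\le K$, the component contributes at most

$$
K(\nu-\kappa)+\pi+\tau+2(\kappa-1)\le(K-1)\nu-(K-2)(\kappa-1)\le(K-1)\nu.
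$$

Summing over the components proves (5.1). ∎

### 5.2 A Compact Relaxation

Root each tree of a $K$-forest, and give its root the artificial parent 0. Let $y_{pg}$ indicate that $g\in V\cup\{0\}$ is the parent of $p\in V$. Let $z_{cpg}$ indicate the path $c\to p\to g$, with $z_{cpc}=0$. Write $d_g=\sum_py_{pg}$ and $z_{pg}=\sum_cz_{cpg}$. These nonnegative variables satisfy

$$
\begin{gathered}
x_{cp}=y_{cp}+y_{pc},\qquad \sum_gy_{pg}=1,\qquad \sum_gz_{cpg}=y_{cp},\\
z_{cpg}\le y_{pg},\qquad z_{pg}\le(K-1)y_{pg},\\
\sum_pz_{pg}\le\sigma_g:=K-1-d_g\quad(g\in V).
\end{gathered} \tag{5.2}
$$

**Lemma 5.2** *Every $\mathbf x\ge\mathbf 0$ that satisfies the subtour and dandelion inequalities extends to a nonnegative solution of* (5.2).

**Proof:** Write $\mathbf x$ as a convex combination of forests and root them. This defines $\mathbf y$, and the degree constraints give $\sigma_g\ge0$. We obtain $\mathbf z$ from a flow in a network with sink 0 and the following arcs:

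- from the source to a node $(c,p)$, with capacity $y_{cp}$;
- from $(c,p)$ to a node $[p,g]$, for $g\ne c$, with capacity $y_{pg}$;
- from $[p,g]$ to $g\in V\cup\{0\}$, with capacity $(K-1)y_{pg}$;
- from $g\in V$ to 0, with capacity $\sigma_g$.

It suffices to show that some flow saturates the source arcs. Consider a cut. Let $N$ be the set of vertices $g\in V$ on its source side, and let $A_p$ be the set of $c$ for which $(c,p)$ is on that side. Put $\mu_p=\min\{|A_p|,K-1\}$ and $s_p=\sum_{g\in N}y_{pg}$.

For $g\notin N$, the arcs at $[p,g]$ contribute at least $\min\{|A_p\setminus\{g\}|,K-1\}\,y_{pg}$ to the cut. The arcs from $N$ to the sink contribute $(K-1)|N|-\sum_ps_p$. So the cut has capacity at least that of the source arcs if $\sum_p\xi_p\le(K-1)|N|$, where

$$
\xi_p=s_p+\sum_{c\in A_p}y_{cp}+\sum_{g\in A_p\setminus N}y_{pg}-\mu_p(1-s_p).
$$

Suppose that $p\in N$. The two sums total at most $X(p,A_p)\le\mu_p$, so $\xi_p\le Ks_p$. Moreover, $\sum_{p\in N}s_p=X(E(N))$.

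Suppose that $p\notin N$, and take $L_p=A_p\setminus N$. Then $m_p\le\mu_p$, and

$$
\xi_p\le(m_p+1)s_p+\sum_{c\in N}y_{cp}+X(p,L_p)-m_p\le(m_p+1)X(p,N)+X(p,L_p)-m_p .
$$

The required bound now follows from (5.1). ∎

### 5.3 Rounding

**Proposition 5.3** *There are absolute constants $K_0$ and $\delta>0$ such that the following holds for $K\ge K_0$. Given $\mathbf w\ge\mathbf 0$ and a nonnegative solution of* (5.2), *a randomized polynomial algorithm finds a $K$-forest of expected weight at least $\mathbf w^T\mathbf x/(2-\delta)$. Consequently, the subtour and dandelion inequalities have gap at most $2-\delta$, and $G(K,K)\le2-\delta$.*

Since (5.2) has size $O(n^3)$, the proposition gives a $(2-\delta)$-approximation algorithm for $K\ge K_0$. In the proof, every vertex chooses a parent independently. Keeping alternate arcs would give half the weight. We do better by marking a few arcs that may be kept together with the arc that follows them.

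**Proof:** Let $\Omega=\mathbf w^T\mathbf x$. All implied constants below are absolute.

*Step 1: Classifying pairs.* For $g\ne c$ and $y_{pg}>0$, define

$$
q_{cpg}=\frac{z_{cpg}+z_{pg}/K}{2y_{pg}}\le1,
$$

and set $q_{cpg}=0$ otherwise. By (5.2),

$$
t_{cp}:=\sum_gy_{pg}q_{cpg}=\frac12\Big(y_{cp}+\frac{d_p-z_{pc}}K\Big),\qquad
\sum_{c,p}y_{cp}y_{pg}q_{cpg}\le\sigma_g\quad(g\in V). \tag{5.3}
$$

Fix a small constant $\rho_0>0$. For one of the four values $\rho=\rho_0^{16^i}$, $0\le i\le3$, the pairs with $\rho^{16}<t_{cp}\le\rho$ carry at most a quarter of $\Omega=\sum w_{cp}y_{cp}$. Choose this value, and set $\gamma=\rho^2$ and $\varepsilon=\rho^4$. We take $K_0$ large enough that $K^{-1/2}\le\varepsilon$ for all four choices.

Call $(c,p)$ *rigid* if $t_{cp}>\rho$, and *flexible* if $t_{cp}\le\varepsilon^4$. A flexible pair has $y_{cp}\le2\varepsilon^4$. If $(c,p)$ and $(c',p)$ are distinct flexible pairs, then (5.3) and $z_{pc}+z_{pc'}\le d_p$ give $d_p\le4\varepsilon^4K$. So the flexible pairs entering any vertex have total $y$-value at most $4\varepsilon^4K$.

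*Step 2: Sampling.* Place each vertex in a set $\Sigma$ independently with probability $\varepsilon$. For each $p\in\Sigma$, create a *copy* $p^*$, with $w_{cp^*}=w_{cp}$. Copies have no parents. Define new probabilities $\mathbf y'$ as follows.

- For $p\in V$, set $y'_{cp}=(1-\varepsilon)y_{cp}/10$ if $(c,p)$ is flexible, and $y'_{cp}=(1-\varepsilon)y_{cp}$ otherwise.
- Let $S_c$ be the sum of $9y_{cp}/(10\varepsilon)$ over flexible pairs $(c,p)$ with $p\in\Sigma$. If $S_c\le\mathbb ES_c+\varepsilon$, set $y'_{cp^*}=(1-\varepsilon)\,9y_{cp}/(10\varepsilon)$ for these pairs. All other values $y'_{cp^*}$ are zero.
- Give the remaining probability to the parent 0.

The first two items assign at most $(1-\varepsilon)(1-y_{c0}+\varepsilon)$, so $y'_{c0}\ge(1-\varepsilon)y_{c0}$. Hence $y'_{cp}\ge y_{cp}/20$ for every $p\in V\cup\{0\}$. The total $y'$-value entering a copy is at most $4\varepsilon^3K\le K-1$.

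Each term of $S_c$ is at most $2\varepsilon^3$, and the variance of $S_c$ is at most $2\varepsilon^3$. By Chebyshev's inequality, the test on $S_c$ fails with probability at most $8\varepsilon$, even given that a specified vertex is in $\Sigma$.

Now let each $c\in V$ choose a parent independently according to $\mathbf y'$. Let $\Gamma$ be the resulting digraph, omitting the arcs to 0. Then

$$
\mathbb E\,w(\Gamma)\ge(1-9\varepsilon)\Omega. \tag{5.4}
$$

If $c$ has parent $p\in V$ and $p$ has parent $g\in V\cup\{0\}$, *mark* the arc $c\to p$ with probability $\gamma q_{cpg}$. Use an independent random number for each $c$. Given $\Sigma$ and the arc $c\to p$, a rigid arc is marked with probability at least $\theta:=\gamma\rho/20$. No arc on a 2-cycle is marked.

*Step 3: Selecting arcs.* We divide the arcs of $\Gamma$ into four types. An arc is *short* if it lies on a 2-cycle, and *long* if it lies on a longer directed cycle. An arc on no cycle is *free* if it is marked or enters a copy, and *tied* otherwise.

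Let $w_v$ be the weight of the arc leaving $v$, or zero if there is none. Define recursively

$$
\pi_v=\sum_{c\to v\text{ tied}}r_c,\qquad r_v=(w_v-\pi_v)^+ .
$$

This adapts the usual dynamic program for star forests in trees (see Nguyen et al. [2008]). Let $R_{\rm short}$, $R_{\rm long}$, $R_{\rm free}$ and $R_{\rm tied}$ be the sums of $r_v$ over the arcs of each type. Since $w_v\le r_v+\pi_v$,

$$
w(\Gamma)\le2R_{\rm tied}+R_{\rm free}+R_{\rm short}+R_{\rm long}. \tag{5.5}
$$

On each cycle of length $L\ge3$, choose a random $j\in\{\lfloor L/3\rfloor,\lceil L/3\rceil\}$ with mean $L/3$. *Strike* $j$ arcs, spaced as evenly as possible and rotated uniformly at random. Struck arcs are never adjacent, and runs of unstruck arcs have length at most 4. An arc is unstruck with probability $2/3$. Two consecutive arcs are both unstruck with probability $1/3$.

Among the arcs with $r_v>0$, *select* the following, working outward from the cycles and roots:

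- on each 2-cycle, one arc with the larger value of $r_v$;
- every unstruck long arc;
- every free arc, unless it is followed by two consecutive unstruck long arcs;
- every tied arc $c\to p$ for which $p$ has no selected outgoing arc.

A selected arc has $w_v=r_v+\pi_v$. Thus every tied arc $c\to p$ contributes $r_c$ exactly once to the selected weight, either itself or through $\pi_p$. By (5.5), the expected selected weight, given $\Gamma$ and the marks, is at least

$$
R_{\rm tied}+\tfrac12R_{\rm short}+\tfrac23(R_{\rm free}+R_{\rm long})\ge\tfrac12w(\Gamma)+\tfrac16(R_{\rm free}+R_{\rm long}). \tag{5.6}
$$

*Step 4: The gain.* For a rigid pair $(c,p)$, we claim that

$$
\mathbb E[r_c;\ c\to p\text{ is free or long}]\ge\theta\,\mathbb E[r_c;\ c\to p\in\Gamma]. \tag{5.7}
$$

Condition on $\Sigma$, on the arc $c\to p$, and on all other choices in Step 2 except the parent of $p$ and the random number of $c$. Let $D$ be the set of vertices other than $c$ whose paths reach $c$ without visiting $p$.

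If the parent of $p$ is not in $D$, then $r_c$ has a fixed value $\hat r$. If the parent of $p$ is in $D$, then $c\to p$ is long. In that case one arc entering $c$ also becomes long, and the other terms of $\pi_c$ are unchanged, so $r_c\ge\hat r$. Thus $r_c-\hat r$ is nonnegative and vanishes unless $c\to p$ is long. A marked arc is free or long, so this event has conditional probability at least $\theta$. These two facts prove (5.7).

By (5.5), the values $r_v$ total at least $w(\Gamma)/2$. The arcs that are not rigid and do not enter copies have expected weight at most $\Omega/4+\Omega/10$, and $r_v\le w_v$. So by (5.4), the rigid arcs and the arcs entering copies have an expected $r$-value of at least $\Omega/10$ in total. Arcs entering copies are always free. Combining (5.4), (5.6) and (5.7), the expected selected weight is at least

$$
\Big(\frac12+\frac{\rho^3}{1200}-O(\varepsilon)\Big)\Omega. \tag{5.8}
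$$

*Step 5: Enforcing the capacity.* The selected arcs form a rooted forest. Delete every marked arc that is followed in $\Gamma$ by another marked arc. The expected loss is at most $\gamma^2\Omega=\varepsilon\Omega$.

Consider a remaining component with root $g$. Each of its arcs is of one of three kinds:

- an arc entering $g$;
- a marked arc $c\to p$ with $p\to g$;
- one of at most four arcs that lie on a cycle of $\Gamma$.

To see this, suppose that $c\to p\to g'$ remain and that $c\to p$ lies on no cycle. Then $c\to p$ is marked, so $p\to g'$ is not. Hence $p\to g'$ is tied, enters a copy, or lies on a cycle. In each case, the selection rules leave $g'$ without a selected outgoing arc, so $g'=g$. The cycle arcs in the component form a single run ending at $g$, and so there are at most four.

Let $Y_g$ be the indegree of $g$ in $\Gamma$. Let $M_g$ be the number of marked arcs $c\to p$ with $p\to g$ in $\Gamma$. The component has $s\le Y_g+M_g+4$ arcs.

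If $s\ge K$, *protect* its cycle arcs. Also protect one of its arcs $p\to g$ for which the number of marked arcs entering $p$ is largest. Delete $s-K+1$ unprotected arcs uniformly at random. An unprotected arc is deleted with probability at most

$$
\frac2K\big[(Y_g-d_g)^++4+(M_g-\sigma_g)^+\big]. \tag{5.9}
$$

For a copy $g$, we read $d_g=K-1$ and $\sigma_g=M_g=0$.

We bound the expectation of (5.9) given $\Sigma$. The variable $Y_g$ is a sum of independent indicators with mean at most $d_g<K$. Even when two parent choices are fixed, $\mathbb E(Y_g-d_g)^+\le2+\sqrt K$.

By (5.3), $\mathbb EM_g\le\gamma\sigma_g$. Now condition on one marked arc $c\to p$ with $p\to g$. The other arcs entering $p$ add at most $\gamma d_p$ to the mean of $M_g$. Every remaining term is either incompatible with the condition or independent of it. So the conditional mean is at most $1+2\gamma K$, and

$$
\mathbb EM_g^2\le\gamma\sigma_g(1+2\gamma K). \tag{5.10}
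$$

It follows that a marked arc of the second kind is deleted with conditional probability $O(\gamma)$. An arc is marked with probability at most $\gamma$, so these deletions lose $O(\gamma^2)\Omega$.

Next consider an unprotected arc $p\to g$. Let $M'$ count the arcs in $M_g$ that do not enter $p$. The choice of the protected arc gives $M_g\le2M'$. Given $p\to g$, the terms of $M'$ do not involve $p$, so the conditional mean of $M'^2$ is at most $\mathbb EM_g^2$. If $\sigma_g=0$, then $M_g=0$. Otherwise, (5.10) and the inequality $(2M'-\sigma_g)^+\le M'^2/\sigma_g$ give

$$
\mathbb E\big[(2M'-\sigma_g)^+\mid p\to g\big]\le\gamma+2\gamma^2K.
$$

So $p\to g$ is deleted with conditional probability $O(\varepsilon)$.

Finally, delete the original vertices in $\Sigma$, at an expected loss of at most $2\varepsilon\Omega$, and rename each copy $p^*$ as $p$. The result is a $K$-forest on $V$. By (5.8), its expected weight is at least $(\frac12+\rho^3/1200-O(\rho^4))\Omega$. For sufficiently small $\rho_0$, this is at least $(\frac12+\rho^3/2400)\Omega$. Since $\rho\ge\rho_0^{4096}$, the first assertion follows. The others follow from Proposition 5.1 and Lemma 5.2. ∎

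## 6 Large Coefficients

### 6.1 An Upper Bound

Our upper bound separates the weights into distant classes, a device familiar from weighted matching (see Gupta and Peng [2013]).

**Proposition 6.1** *Let $W>e^5$ be an integer. Then*

$$
G(K,W)\le1+\frac{\ln K+5}{\ln W-5},
$$

*and for every $K$ the gap of $PP(W)$ is at most $1+6/(\ln W-5)$.*

**Proof:** Let $\Delta=K-1$ for $F$ and $\Delta=2$ for $PP$, so that feasible solutions have degree at most $\Delta$. Fix $\mathbf w\ge\mathbf 0$ and a point $\mathbf x$ of the relaxation. Let $U$ be uniform on $[0,1]$, and put $\tau_j=(W\Delta)^{j+U}$ for integers $j$.

Class $j$ consists of the edges with $\tau_j\le w_e<W\tau_j$. Let $a^j_e=(\lfloor w_e/\tau_j\rfloor-4)^+$ on class $j$, and let $a^j_e=0$ elsewhere. These coefficients are at most $W$. Hence some feasible solution $H_j$, contained in the support of $\mathbf a^j$, has $\mathbf a^j$-weight at least $(\mathbf a^j)^T\mathbf x$.

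From the union of the $H_j$, delete each edge of $H_j$ that meets an edge of some $H_i$ with $i>j$. What remains of different classes is vertex-disjoint, so the result is feasible. An edge of $H_i$ causes deletions of total weight at most $\sum_{j<i}2\Delta W\tau_j\le4\tau_i$. The remaining weight is therefore at least

$$
\sum_j\sum_{e\in H_j}(w_e-4\tau_j)\ge\sum_j\tau_j(\mathbf a^j)^T\mathbf x\ge\sum_j\sum_{e\in\text{class }j}(w_e-5\tau_j)x_e .
$$

The expectation of the last expression is

$$
\frac{\mathbf w^T\mathbf x}{\ln(W\Delta)}\int_1^W\Big(1-\frac5s\Big)\frac{ds}s\ge\frac{\ln W-5}{\ln W+\ln\Delta}\,\mathbf w^T\mathbf x .
$$

Both bounds follow. ∎

The two polytopes thus behave quite differently. If $W\to\infty$ and $W=o(K)$, the worst-case gap tends to 1 for path partitions and to 2 for forests.

### 6.2 A Matching Lower Bound

**Proposition 6.2** *There are absolute constants $K_0$ and $c_0>0$ such that $G(K,W)\ge1+c_0\ln K/\ln W$ whenever $W\ge K\ge K_0$.*

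We construct a tree of gadgets in which each gadget can relieve its parent of some load, but only by giving up capacity of its own. The resulting point is infeasible. However, an inequality that cuts it off appreciably must involve most of the lowest gadgets, and these then outweigh the top of the tree unless the coefficients are very large.

**Proof (Construction):** Let $d=\lfloor K/4\rfloor$, which we may assume is large, and let $m\ge2$. Level 0 consists of a single *hub* vertex. Every hub on levels $0,\dots,m-1$ has $d$ child gadgets on the next level.

A gadget has vertices $u,v,b_1,b_2,b_3$ and its own hub $h$. If $h'$ is the parent hub, its seven *core* edges are

$$
h'u,\quad b_2b_3,\quad ub_1,\quad ub_2,\quad uv,\quad vb_3,\quad vh .
$$

Attach *fixed* leaves to $b_1,b_2,b_3,h$ to form stars with $K-d-2$, $d$, $d-1$ and $K-2d$ vertices, respectively. The top hub also has a fixed star with $K-2d$ vertices. In addition, every hub has $2d$ *loose* leaves.

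Set $x_e=1$ on fixed edges and $x_e=1/2$ on core edges. The loose edges at a hub have equal values. These values sum to $5d/4$ on level 0, to $d/2$ on levels $1,\dots,m-1$, and to $3d/2$ on level $m$. All other coordinates are zero.

A gadget has four *regular states*, indexed by bits $A$ and $B$.

- If $A=1$, it uses $h'u$ and $b_2b_3$. If $A=0$, it uses $ub_1$ and $ub_2$.
- If $B=1$, it uses $uv$. If $B=0$, it uses $vb_3$ and $vh$.

With all fixed edges present, these states have the following effects. The *room* at $h$ is the number of further vertices that its component can accept.

| $(A,B)$ | Vertices added to the component of $h'$ | Room at $h$ |
|---|---|---|
| $(1,1)$ | 2 | $2d$ |
| $(1,0)$ | 1 | $0$ |
| $(0,1)$ | 0 | $2d$ |
| $(0,0)$ | 0 | $d$ |

The components containing neither $h$ nor $h'$ have at most $K$ vertices. In each state,

$$
\text{room}/d-\text{vertices added}=1+B-2A. \tag{6.1}
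$$

**(Small coefficients):** We show that $\mathbf x/(1+Wd^{1-m})\in F(W)$.

Given a number $\theta_g\in[0,1/2]$ for each gadget $g$, construct a random $K$-forest as follows. Include all fixed edges, and give the top hub a fair bit $B$. Each gadget takes its parent's bit $B$ as its own bit $A$. It then chooses $B\ne A$ with probability $2\theta_g$, and $B=A$ otherwise.

All bits are fair, so the core edges have probability $1/2$. Children attach to a hub only when its bit $B$ is 1. The room is then $2d$, which suffices for all of them. Fill the remaining room at each hub with a uniformly random set of loose leaves.

Gadget $g$ adds $1-\theta_g$ vertices on average, and its expected room is $d(3/2-\theta_g)$. With sums taken over the children $c$, the expected number of loose leaves used is

$$
d+\sum_c\theta_c\ \text{ on level }0,\qquad
\frac d2-d\theta_g+\sum_c\theta_c\ \text{ on levels }1,\dots,m-1,\qquad
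\frac{3d}2-d\theta_g\ \text{ on level }m .
$$

Let $\mathbf a^T\mathbf x\le a_0$ be valid for $F$, with coefficients in $\{0,\dots,W\}$. Call a gadget on level $m$ *unused* if all its loose edges have coefficient zero.

Suppose that at least half of these $d^m$ gadgets are unused. Set $\theta_g=1/2$ for the unused gadgets and $\theta_g=0$ for the rest of level $m$. On higher levels, let $\theta_g$ be the average over the children of $g$. The top hub then receives at least $5d/4$ loose leaves on average, and every edge with a positive coefficient has probability at least $x_e$. Hence $\mathbf a^T\mathbf x\le a_0$.

Otherwise, choose one loose edge with a positive coefficient from each gadget on level $m$ that is not unused. These edges form a matching, so $a_0\ge d^m/2$. Taking every $\theta_g=0$ realizes $\mathbf x$, except for a shortfall of $d/4$ on the loose edges at the top. Thus $\mathbf a^T\mathbf x\le a_0+Wd/4\le(1+Wd^{1-m})a_0$, as required.

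**(Infeasibility):** We show that $(1-\varepsilon)\mathbf x\in F$, with $0\le\varepsilon\le1$, implies $\varepsilon\ge c_1/m$ for an absolute constant $c_1>0$.

Take a random $K$-forest with edge probabilities $(1-\varepsilon)\mathbf x$. For a gadget $g$, define three quantities:

- $s_g$ is the number of vertices of $g$ and its descendants, including their leaves, in the component of the parent hub;
- $\ell_g$ is the number of loose edges present at $h$, plus $\sum_cs_c$;
- $D_g$ is the number of fixed edges of $g$ that are missing.

Then $\ell_g\le K\le5d$ and $\mathbb ED_g\le2K\varepsilon\le10d\varepsilon$. Let $Z$ be the event that $s_g\ge d/2$ or $D_g\ge d/4$, and put $\eta=\Pr(Z)+\varepsilon$. By Markov's inequality, $\eta\le\Pr(s_g\ge d/2)+41\varepsilon$.

Outside $Z$, the following rules hold. Violating one would either attach a star to the parent hub or create a component with at least $K+d-2-D_g>K$ vertices.

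(a) The edge $h'u$ does not occur with $ub_1$ or with $ub_2$.

(b) The edges $ub_1$, $ub_2$ and $b_2b_3$ do not all occur.

(c) If $h'u$ occurs, or if both $ub_1$ and $ub_2$ occur, then $uv$ does not occur with $vb_3$ or with $vh$.

Every core edge has probability $(1-\varepsilon)/2$. So if two core edges occur together with probability $O(\eta)$, then exactly one of them occurs with probability $1-O(\eta)$. Apply this observation first to $h'u$ and each $ub_i$, using (a). Then apply it to $b_2b_3$ and $ub_1$, using (b), and finally to $uv$ and each of $vb_3$ and $vh$, using (c). We conclude that the core edges are in a regular state with probability $1-O(\eta)$.

Let $A$ and $B$ indicate the edges $h'u$ and $uv$, and define

$$
\Phi=\ell_g/d-s_g-(1+B-2A).
$$

In a regular state, $s_g\le2$, and (6.1) gives $\Phi\le D_g/d$. In any other state, $\Phi\le6-s_g$. Therefore, for sufficiently large $d$,

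$$
\mathbb E\Phi\le10\varepsilon+O(\eta)-\frac d2\Pr(s_g\ge d/2)\le O(\varepsilon).
$$

Since $\mathbb E(1+B-2A)=(1+\varepsilon)/2$, we obtain

$$
\mathbb Es_g\ge\mathbb E\ell_g/d-\tfrac12-O(\varepsilon).
$$

On level $m$, this gives $\mathbb Es_g\ge1-O(\varepsilon)$. On the higher levels, it gives $\mathbb Es_g\ge\frac1d\sum_c\mathbb Es_c-O(\varepsilon)$. Hence $\mathbb Es_g\ge1-O(m\varepsilon)$ on level 1.

The expected room at the top hub is at most $2d+K\varepsilon$. It must accommodate the loose leaves and the children, so

$$
\tfrac54(1-\varepsilon)+1-O(m\varepsilon)\le2+5\varepsilon .
$$

Thus $\varepsilon\ge c_1/m$.

**(Gap):** Choose $m=1+\lceil2\ln W/\ln d\rceil=O(\ln W/\ln K)$. For $W\ge K\ge K_0$, we have $Wd^{1-m}\le1/W\le c_1/(2m)$. The preceding two parts give

$$
G(K,W)\ge\frac1{(1-c_1/m)(1+c_1/(2m))}\ge1+\frac{c_1}{2m}.\qquad ∎
$$

Propositions 6.1 and 6.2 together prove the third bound of the introduction. In particular, if coefficients are bounded by any fixed power of $K$, the worst-case gap stays bounded away from 1 as $K$ grows.

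## 7 Concluding remarks

Our results identify two separate limits on cutting planes for capacitated forests. The clique cluster shape leaves an asymptotic gap of 2, whatever its coefficients. Coefficients of size $o(K)$ leave the same gap, whatever the shape. The dandelions avoid both limits, and Section 6 gives the rate at which larger coefficients close the remaining gap.

These are worst-case statements about maximizing weight or savings in the original edge variables. They do not bound the ratio of tree costs, and they do not apply to extended formulations such as that of Uchoa et al. [2008]. They are consistent with the good computational performance of multistars.

Several questions remain. Our constant $\delta$ is extremely small, and the capacity $K_0$ in Proposition 5.3 is correspondingly large, so the true strength of the dandelions is unknown. We have not determined when they define facets. We also do not know whether coefficients at most $\eta K$ keep the gap bounded away from 2 for every fixed $\eta>0$. Finally, we have proved only an upper bound for the path-partitioning polytope, and it would be interesting to know whether the rate $1/\log W$ is tight there.
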